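# Optimal Simulators for Lookahead Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead-bounded Q-learning (LBQL) bounds the optimal value of a Markov decision process (MDP) by drawing the future noise and solving a penalized deterministic problem. The bound depends on how the simulator shares noise among action sequences, which the MDP does not determine. We ask how tight the choice of simulator can make the bound, and how large the deterministic problem must then be. Let $H$ be the effective horizon and $S$ the number of states, and measure the duality gap relative to the error of the value estimate used in the penalty. Among transition functions, the best choice only halves the worst-case gap $H$. Among all simulators, we find the exact optimum for every MDP and penalty, and its gap is $O(\sqrt H)$. A simulator that must serve every penalty, as in LBQL, has minimax gap $\Theta(\min\{H,\sqrt{SH}\})$. For a fixed number of actions, limiting the deterministic problem to $W$ nodes per period adds a term of order $H\,W^{-\Theta(1/S)}$. A sublinear gap therefore requires exponentially large dynamic programs. A polynomial-size linear program built from replayed samples avoids this barrier.

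## 1. Introduction

Information relaxation (IR) bounds the value of a stochastic control problem by showing the controller the future and charging a penalty for using it (Rogers, 2007; Brown et al., 2010). El Shar and Jiang (2020) built this idea into Q-learning. Their algorithm, LBQL, writes the dynamics as $s_{t+1}=f(s_t,a_t,w_{t+1})$, draws a noise path, and solves an inner dynamic program (DP) whose penalty comes from the current iterate. It then projects the iterate onto the averaged bounds.

Many functions $f$ describe the same MDP. No policy can tell them apart from states and rewards, but the inner DP can, because it compares what different actions would have produced. Nor must the $t$-th noise sample be used at time $t$. Any way of handing out randomness that gives every policy the correct law yields a valid bound. A learner that replays stored noise makes this choice, and so does one that fits $f$ to data, as El Shar and Jiang propose.

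In this paper we keep the penalty fixed and optimize the simulator. The choice matters because a transition function lets the clairvoyant controller *discard* bad noise: it takes a safe action for one period, and the bad sample is gone. A simulator with memory can keep that sample waiting. We determine how much this helps and how much memory it takes.

**Main Contributions.** Gaps below are in units of the span of the value error.

1. We construct, for every MDP and penalty, a simulator whose inner value is stochastically smallest. Its quantiles are the optimal quantiles of the penalized return, and its gap is at most $\frac23\sqrt H+1$. The best transition function can have gap close to $H/2$.
2. We show that one simulator, depending only on the transition probabilities, has gap at most $\sqrt{SH}+1$ for all rewards and penalties. We also give a version that needs only noise samples and a linear program (LP).
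3. We prove matching lower bounds that account for the size of the inner DP. With a fixed number of actions and a long horizon, a gap of $\eta H$ for small $\eta$ takes $\Theta(S\log(1/\eta))$ bits of state in the inner DP.

Section 2 discusses earlier work and Section 3 defines simulators. Section 4 states the results, Section 5 evaluates an example, and Section 6 concludes. Appendix A contains the proofs.

## 2. Related Literature

Work on IR mostly tightens the bound through the penalty or the information revealed; see Brown and Smith (2022). For a general MDP, the standard estimate adds the value error over all periods and is linear in the horizon (e.g., Chen et al., 2020). Square-root estimates are known for optimal stopping (Chen and Glasserman, 2007; Desai et al., 2012), and Balseiro and Brown (2019) obtain small gaps for several structured problems. Brown and Haugh (2017) reformulate the MDP by changing the transition law and correcting with likelihood ratios. We keep the law of every policy and change only the coupling between policies.

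That this coupling is a modeling choice is familiar in policy search (Ng and Jordan, 2000), hindsight planning (Yoon et al., 2008), and counterfactual inference (Oberst and Sontag, 2019; Lally et al., 2026). Closest to our question, Min et al. (2019) index bandit rewards by pull count. They observe that indexing by time gives a different relaxation, because it lets the controller skip realizations. Section 4.3 applies their indexing to MDPs. We know of no earlier determination of the smallest IR bound over all simulators, or of the DP size needed to approach it.

Our basic coupling has two precedents. For payoffs in $\{0,1\}$, Lemma 2 is essentially the winnability theorem of Lanzenberger and Maurer (2020) from cryptography. We need a single coupling for all thresholds. The recursion behind it, and the idea of carrying a quantile in the state, are those of quantile MDPs (Li et al., 2022). Our lower bound uses the converse argument of channel simulation (see Li and El Gamal, 2018) and a counting induction of Sauer–Shelah type.

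## 3. Background

### 3.1. MDP Model

The MDP has $S$ states, $A$ actions, kernel $p(s'\mid s,a)$, rewards $r(s,a)$, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The optimal values are $V^*$ and $Q^*$, and $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. For a function $g$ on states, write
$$Pg(s,a)=\sum_{s'}p(s'\mid s,a)g(s'),\qquad \operatorname{sp}(g)=\max g-\min g .$$

We fix an initial pair $(s_0,a_0)$. A *policy* takes $a_0$ first and may then use the observed history and private randomness. A *transition function* is a map $f$, together with i.i.d. noise $w_1,w_2,\dots$, such that $f(s,a,w_1)\sim p(\cdot\mid s,a)$. Logarithms are to base 2.

### 3.2. Information Relaxation Duality

We use the absorption time formulation, as LBQL does. Draw $\tau$ with $\mathbf P(\tau>t)=\gamma^t$ for $t\ge0$, so that $\mathbf E\tau=H$. There are $n=\tau-1$ transitions before absorption.

Given an action-value estimate $\varphi$, let $v=\max_a\varphi(\cdot,a)$. The exact penalty of El Shar and Jiang is $v(s_{t+1})-\gamma Pv(s_t,a_t)$, with $v=0$ at the absorbing state. The penalized return telescopes to
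$$R=v(s_0)+\sum_{t=0}^{n}\delta_v(s_t,a_t),\qquad \delta_v=r+\gamma Pv-v. \tag{1}$$
We call $e=V^*-v$ the *value error*.

### 3.3. Simulators

A *simulator* specifies, for each $n$, a random table $X$ that assigns a state to every action string of length $1,\dots,n$. We require that for each fixed string, the states $s_t=X(a_0\cdots a_{t-1})$ form a Markov chain from $s_0$ with transition laws $p(\cdot\mid s_t,a_t)$.

A lookahead draws $\tau$ and then $X$. Its inner value $\hat Q^U$ is the maximum of (1) over $a_1,\dots,a_n$, and we define
$$\mathrm{gap}=\mathbf E\hat Q^U-Q^*(s_0,a_0).$$

Two strings of equal length are equivalent if they give the same state and continue to do so under every common extension. The equivalence classes are the nodes of a layered graph, and the inner DP is a longest-path problem on this graph. A simulator has *width* at most $W$ if almost surely no layer has more than $W$ nodes. A transition function gives a simulator of width at most $S$.

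**Lemma 1 (Validity).** *For every simulator:*

*(i) A policy run in the table has the same law as in the MDP.*

*(ii) If $\hat Q^L$ is the value of (1) under a stationary policy $\pi$, then $\hat Q^L\le\hat Q^U$ and $\mathbf E\hat Q^L=Q^\pi(s_0,a_0)$.*

*(iii) $0\le\mathrm{gap}\le H\operatorname{sp}(e)$.*

Every simulator thus supplies valid, ordered bounds that close at $\varphi=Q^*$. Within transition functions, the factor $H$ can be improved very little.

**Proposition 1 (Transition Functions).**

*(i) For every MDP and $v$, some transition function has $\mathrm{gap}\le\frac{H+1}2\operatorname{sp}(e)$.*

*(ii) For every $A$, there are a two-state MDP with $A$ actions and a $v$ with $\operatorname{sp}(e)=1$ for which every transition function has*
$$\mathrm{gap}\ge\tfrac12\bigl(1-\tfrac1A\bigr)(H-2)-1 .$$

## 4. Lookahead with a Chosen Simulator

Our first construction reverses the usual order of simulation.

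1. Draw a *budget*, an upper limit on the payoff of every action string.
2. When an action is taken, keep the budget or lower it.
3. Draw the next state from its conditional law given the new budget.

Policies do not see the budget, so they experience the original MDP. The clairvoyant controller sees it but cannot exceed it.

### 4.1. An Idealized Simulator

Fix $n$ and any real function $Z$ of the complete history $(s_0,a_0,\dots,s_n,a_n)$. For histories $h=(s_0,a_0,\dots,s_t)$, define distribution functions by backward recursion:
$$F_{ha}(y)=\begin{cases}\mathbb 1\{Z(ha)\le y\},&t=n,\\[2pt] \sum_{s'}p(s'\mid s_t,a)\,F_{has'}(y),&t<n,\end{cases}\qquad F_h=\min_aF_{ha}. \tag{2}$$
These distributions have finite support. Write $F\{y\}$ for the mass at $y$ and $F^{-1}(u)=\min\{y:F(y)\ge u\}$.

> **Algorithm 1: Budgeted Simulator**
>
> **Input:** a payoff $Z$ and independent uniforms $u,u_0,u_0',\dots,u_n,u_n'$ on $(0,1)$.
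>
> Give the root $h=(s_0)$ the budget $y=F_{s_0}^{-1}(u)$.
>
> **For** $t=0,\dots,n$, each node $(h,y)$ at depth $t$, and each action $a$:
>
> 1. Set $y'=F_{ha}^{-1}\bigl(F_h(y-)+u_tF_h\{y\}\bigr)$.
> 2. If $t<n$, use $u'_t$ to draw $s'$ with probability $p(s'\mid s_t,a)\,F_{has'}\{y'\}/F_{ha}\{y'\}$. Enter $s'$ in the table and create the node $(has',y')$.

**Lemma 2 (Optimal Coupling).** *Let $Z^{\max}$ be the maximum of $Z$ over the strings that begin with $a_0$. Every simulator satisfies*
$$\mathbf P(Z^{\max}>y)\ \ge\ \max_\pi\mathbf P^\pi(Z>y)\qquad\text{for all }y .$$
*Algorithm 1 is a simulator and attains equality for all $y$. In its table, no string has a payoff above the root budget.*

Taking $Z=R$ answers our question for a given penalty. Let $q_n(u)$ be the largest $u$-quantile of the $n$-transition return (1) that any policy achieves.

**Theorem 1 (Tightest Lookahead Bound).** *For every MDP and $v$, Algorithm 1 with $Z=R$ has the following properties.*

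*(i) Its inner value is stochastically smallest among all simulators, and*
$$\min_{\text{simulators}}\mathbf E\hat Q^U=\mathbf E\int_0^1q_{\tau-1}(u)\,du .$$

*(ii) Its gap is at most $\bigl(\tfrac23\sqrt H+1\bigr)\operatorname{sp}(e)$.*

*(iii) If $\delta_v$ takes integer values in $[-B,B]$, its width given $\tau$ is at most $S(2B\tau+1)$.*

Apart from knowing $\tau$, the only advantage left to the clairvoyant controller is that it learns its luck, as a single quantile, before choosing a policy. Part (ii) gives every MDP the square-root horizon dependence known for optimal stopping, with no dependence on $S$ or $A$.

**Example 1.** The states are $-1,0,1$ and all rewards are zero. The action *pass* leads to $0$, and *flip* leads to $\pm1$ with equal probability. Take $v(s)=-s$, $s_0=0$ and $a_0=\textit{pass}$. Then $R$ is the sum of the flipped signs. Under a transition function, the controller flips whenever it would get $+1$ and earns $1/2$ per period. Now let the simulator keep one list of signs and advance it only after a flip. The controller can then only choose where to stop a random walk, and it earns order $\sqrt H$. Section 5 shows that this simulator is optimal, so the order in Theorem 1(ii) is sharp.

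### 4.2. One Simulator for All Penalties

LBQL changes its penalty at every iteration and keeps its simulator. Lemma 2 covers this case too, because $Z$ need not be a return. We apply it to the $\ell_1$ norm of
$$M=\sum_{t=0}^{n-1}\bigl(\mathbf 1_{s_{t+1}}-p(\cdot\mid s_t,a_t)\bigr)\in\mathbb R^S, \tag{3}$$
where $\mathbf 1_s$ is the unit vector of state $s$. In the resulting table, the state counts are close to their predictions along all action strings at once.

**Theorem 2 (Universal Simulator).** *Every kernel has a simulator such that, for all $r$ and $v$,*
$$\mathrm{gap}\le(\sqrt{SH}+1)\operatorname{sp}(e).$$

The bound does not depend on $A$. Theorem 5 shows that the factor $\sqrt S$ is necessary when $S\le H$.

### 4.3. Experience Replay by Visits

Algorithm 1 needs the kernel. The next construction needs only $f$ and independent noise samples. If the samples are drawn from a replay buffer, the statements apply to the empirical MDP.

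Give each pair $(s,a)$ a *stack* of next states $Y_j(s,a)=f(s,a,w_{s,a,j})$, $j=1,2,\dots$. The $j$-th visit to a pair reads the $j$-th entry of its stack. We may also pool $m$ lookaheads, with independent horizons $\tau_1,\dots,\tau_m$, by running them one after another on the same stacks.

Put $n=\sum_i(\tau_i-1)$, and let $C_k(s,a,s')$ count the occurrences of $s'$ among the first $k$ entries of stack $(s,a)$. We relax the inner problem to an LP with variables $\lambda_k(s,a)\ge0$ for $0\le k\le n$ and $z(s,a)\ge0$. With $x=\sum_kk\lambda_k$, it is
$$
\begin{aligned}
\hat Q^{\rm LP}=\max\ \ &v(s_0)+\frac1m\sum_{s,a}(x+z)(s,a)\,\delta_v(s,a)\\
\text{s.t.}\ \ &\sum_k\lambda_k(s,a)=1\ \ \forall (s,a),\qquad \sum_{s,a}x(s,a)=n,\qquad (x+z)(s_0,a_0)\ge m,\\
&\sum_a(x+z)(s',a)=m\,\mathbb 1\{s'=s_0\}+\sum_{s,a,k}\lambda_k(s,a)\,C_k(s,a,s')\ \ \forall s'.
\end{aligned}\tag{4}
$$
Here $\lambda$ selects how far each stack is read, and $z$ records the pairs at which the lookaheads end.

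**Theorem 3 (Replay by Visits).** *The stacks define a simulator. The value $\hat Q^{\rm LP}$ is at least the average penalized return of any $m$ action strings run on them, and*
$$0\le\mathbf E\hat Q^{\rm LP}-Q^*(s_0,a_0)\le\Bigl(\sqrt{\tfrac{SAH}{2m}}+1\Bigr)\operatorname{sp}(e).$$

With a transition function, averaging more sample paths leaves the gap unchanged. With shared stacks, $m\ge SAH/2$ removes the horizon from the estimate. The LP has $O(SA)$ constraints and $O(mSAH)$ variables in expectation. For $v=0$, it involves no conditional expectations.

### 4.4. The Size of the Inner Problem

The simulators of Theorems 2 and 3 have large inner DPs. Restarting them periodically trades width for gap.

**Theorem 4 (Sufficient Width).** *There is an absolute constant $C_0$ such that, for every kernel and $0<\eta\le1/2$, there are simulators of width at most $W$ with the following guarantees for all $r$ and $v$.*

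*(i) $\log W\le C_0\,S\log(S/\eta)$ and $\mathrm{gap}\le(2\eta H+\sqrt{SH}+1)\operatorname{sp}(e)$.*

*(ii) $\log W\le C_0\,SA\log(1/\eta)$ and $\mathrm{gap}\le(\eta H+\sqrt{SAH/2}+1)\operatorname{sp}(e)$.*

To show that exponential width is necessary, we arrange $d$ copies of Example 1 in a *ring*. The states are $(i,x)\in\mathbb Z_d\times\{-1,0,1\}$, and we call $i$ the station. From station $i$, *pass* leads to $(i+1,0)$, and *flip* leads to $(i+1,\pm1)$ with equal probability. Rewards are zero, $s_0=(0,0)$ and $a_0=\textit{pass}$. For $\epsilon\in\{\pm1\}^d$, let $v_\epsilon(i,x)=-\epsilon_ix$, so that $\operatorname{sp}(e)=2$.

**Theorem 5 (Necessary Width).** *There is an absolute constant $c>0$ with the following property. If $\gamma\ge1/2$, then for every simulator of the ring with width at most $W\le\infty$, some $v_\epsilon$ has*
$$\mathrm{gap}\ \ge\ c\Bigl(\min\{H,\sqrt{dH}\}+H\,W^{-4/d}\Bigr).$$

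The proof treats the MDP as a communication channel. An ordinary policy can write a message into the $d$ coin totals by stopping each coin at a chosen level. Every simulator must therefore offer many different vectors of totals. If its graph is narrow, many of those paths end at the same node. The clairvoyant controller can pick the best of them without affecting its future, and it can repeat this throughout the horizon.

Ties between actions are not the cause. Charging $\alpha>0$ per flip makes the optimal policy unique and lowers each gap by at most $\alpha H$. The theorem also applies to unpenalized bounds, since taking $r=-v_\epsilon$ and $v=0$ gives the same return.

Let $\Gamma(S,H,W)$ be the supremum over kernels and initial pairs of
$$\inf_{\text{simulators of width}\,\le W}\ \ \sup_{r,\,v:\ \operatorname{sp}(e)>0}\ \frac{\mathrm{gap}}{\operatorname{sp}(e)} .$$

**Corollary 1 (Gap versus Size).** *Fix $A\ge2$. There are $c,C>0$, depending only on $A$, such that for $S\ge3$, $H\ge2$ and $W\ge S$,*
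$$c\bigl(\min\{H,\sqrt{SH}\}+HW^{-C/S}\bigr)\ \le\ \Gamma(S,H,W)\ \le\ C\bigl(\min\{H,\sqrt{SH}\}+HW^{-c/S}\bigr).$$
*For $W=\infty$, the constants are absolute.*

## 5. Numerical Illustration

Example 1 can be solved in closed form. There are $N=(\tau-2)^+$ controlled transitions, and $\mathbf P(N\ge k)=\gamma^{k+1}$ for $k\ge1$. Every transition function has gap at least $\mathbf EN/2=\gamma^2H/2$. Equality holds when the outcome of a flip does not depend on the current state.

With a single list of signs, the inner value is the maximum of a simple random walk over $N$ steps. For each level $\ell\ge1$, the policy that flips until it reaches $\ell$ succeeds with exactly the probability that this maximum is at least $\ell$. By Lemma 2, the list is an optimal simulator.

The hitting time $T_\ell$ satisfies $\mathbf E\gamma^{T_\ell}=\beta^\ell$, where $\beta=(1-\sqrt{1-\gamma^2})/\gamma$. The optimal gap is therefore
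$$\sum_{\ell\ge1}\gamma\beta^\ell=\frac\gamma2\Bigl(\sqrt{\tfrac{1+\gamma}{1-\gamma}}-1\Bigr).$$

| $\gamma$ | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|
| Best transition function | 4.05 | 9.03 | 49.0 | 499 |
| Best simulator | 1.51 | 2.49 | 6.49 | 21.8 |

*Table 1. Gaps in Example 1, evaluated from the formulas above. Both rows use the same MDP and penalty.*

## 6. Conclusion

The linear horizon factor in lookahead bounds comes from the way noise is replayed. We found the simulator that minimizes the bound for a given penalty, the minimax gap when one simulator serves all penalties, and the size of the inner DP needed to approach it.

The results have limits. Algorithm 1 solves a quantile DP, so it identifies what is achievable and does not speed up planning. We have not measured how (4) affects the learning speed of LBQL. The constants in the exponents of Corollary 1 do not match, and for many actions Theorem 4(i) leaves an extra $S\log S$ bits.

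# Appendix

## A. Proofs

We first record an identity used throughout. Substituting $\delta_v=-\Delta+e-\gamma Pe$ into (1) gives
$$R=Q^*(s_0,a_0)-\sum_{t=1}^n\Delta(s_t,a_t)+\langle e,M\rangle+\kappa, \tag{5}$$
where $M$ is defined in (3) and
$$\kappa=(1-\gamma)\sum_{t=0}^nPe(s_t,a_t)-Pe(s_n,a_n).$$
On every path, $\kappa$ lies between
$$\kappa^-=(1-\gamma)\tau\min e-\max e\qquad\text{and}\qquad\kappa^+=(1-\gamma)\tau\max e-\min e .$$
These depend only on $\tau$, and $\mathbf E\kappa^\pm=\pm\operatorname{sp}(e)$. Hence every simulator satisfies
$$\mathrm{gap}\le\mathbf E\max_{\text{strings}}\langle e,M\rangle+\operatorname{sp}(e). \tag{6}$$
We also use $\mathbf En=H-1$ and $\mathbf E\sqrt n\le\sqrt H$.

### A.1. Proof of Lemma 1

(i) Condition on the private randomness, so that the policy is deterministic. A state sequence then determines the string that the policy would play along it. The policy produces that sequence in the table exactly when this fixed string does. This event has probability $\prod_tp(s_{t+1}\mid s_t,a_t)$.

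(ii) The policy's string is feasible in the inner problem, so $\hat Q^L\le\hat Q^U$. By (i),
$$\mathbf E\hat Q^L=v(s_0)+\mathbf E^\pi\sum_{t\ge0}\gamma^t\delta_v(s_t,a_t),$$
which telescopes to $Q^\pi(s_0,a_0)$.

(iii) For the lower bound, apply (ii) to an optimal policy. For the upper bound, use $\langle e,M\rangle\le n\operatorname{sp}(e)$ in (6). ∎

### A.2. Proof of Proposition 1

(i) Order the states by $e$. Let $w$ be uniform on $(0,1)$, and let $f(s,a,w)$ be the $w$-quantile of $p(\cdot\mid s,a)$ in this order. Then $g(w)=e(f(s,a,w))$ is nondecreasing, so
$$g(w)-Pe(s,a)=\int_0^1\bigl(g(w)-g(u)\bigr)du\le w\operatorname{sp}(e).$$
Thus $\langle e,M\rangle\le\operatorname{sp}(e)\sum_{t=1}^nw_t$ for every string, and (6) gives the claim.

(ii) Take states $0,1$, zero rewards and $v(s)=-s$, so that $e(s)=s$ and $\Delta=0$. Action $j\in\{1,\dots,A\}$ leads to state 1 with probability $j/A$.

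At each time $1\le t<n$, choose the least action $J$ with $f(s_t,J,w_{t+1})=1$. It exists almost surely. Since $s_t$ is independent of $w_{t+1}$, we have $\mathbf P(J\le j)\ge j/A$. The increment of $\langle e,M\rangle$ is $1-J/A$, and its mean is
$$\frac1A\sum_{j=1}^{A-1}\mathbf P(J\le j)\ge\frac12\Bigl(1-\frac1A\Bigr).$$
The increment at $t=0$ has mean zero, and $\mathbf E(n-1)^+\ge H-2$. Now use (5) with $\kappa\ge\kappa^-$. ∎

### A.3. Proof of Lemma 2

Running a policy in any table gives a payoff of at most $Z^{\max}$. The inequality therefore follows from Lemma 1(i).

For fixed $y$, (2) is the backward induction for minimizing the probability of $\{Z\le y\}$. Hence
$$F_{s_0a_0}(y)=\min_\pi\mathbf P^\pi(Z\le y). \tag{7}$$

Fix an action string, and let $(h_t,y_t)$ be its node at depth $t$. We claim that $y_t$ has law $F_{h_t}$ given $h_t$. This holds at the root. Suppose that it holds at depth $t$, and condition on $h_t=h$.

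The uniforms $u_t,u_t'$ are independent of the node. So $F_h(y_t-)+u_tF_h\{y_t\}$ is uniform on $(0,1)$, and $y_{t+1}$ has law $F_{ha_t}$. For $t<n$, step 2 then gives
$$\mathbf P(s_{t+1}=s',\,y_{t+1}=y'\mid h_t=h)=p(s'\mid s_t,a_t)\,F_{ha_ts'}\{y'\}.$$
This proves the claim at depth $t+1$. Summing over $y'$ shows that Algorithm 1 is a simulator.

The argument of $F_{ha}^{-1}$ in step 1 is at most $F_h(y)$, and $F_h(y)\le F_{ha}(y)$. Hence $y'\le y$, and budgets never increase. At $t=n$, step 1 returns $y'=Z(ha)$.

Consequently every payoff is at most the root budget. Moreover, $Z^{\max}$ is at most the budget $y_1$ assigned after $a_0$. Since $y_1\sim F_{s_0a_0}$, equation (7) gives the reverse inequality. ∎

### A.4. Proof of Theorem 1

(i) Apply Lemma 2 conditionally on $\tau$. By (7), the conditional quantile function of the inner value is the maximum of the policies' quantile functions, which is $q_n$. Integrating it gives the conditional mean.

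(ii) Assume $\operatorname{sp}(e)>0$, since otherwise Lemma 1(iii) applies. Fix $n\ge1$. Under any policy, $\langle e,M\rangle$ is a sum of $n$ martingale differences, each with conditional range at most $\operatorname{sp}(e)$. By (5), Lemma 2 and the Azuma–Hoeffding inequality, for $x\ge0$,
$$\mathbf P\bigl(\hat Q^U>Q^*(s_0,a_0)+\kappa^++x\bigm|\tau\bigr)\le\exp\Bigl(-\frac{2x^2}{n\operatorname{sp}(e)^2}\Bigr).$$
Because $\int_0^\infty\exp(-2x^2)\,dx<2/3$, we obtain
$$\mathbf E[\hat Q^U\mid\tau]\le Q^*(s_0,a_0)+\kappa^++\tfrac23\sqrt n\operatorname{sp}(e).$$
By (5), this also holds for $n=0$. Now average over $\tau$.

(iii) Let $c(h)=v(s_0)+\sum_{j<t}\delta_v(s_j,a_j)$. The shifted functions $F_h(c(h)+\cdot)$ and $F_{ha}(c(h)+\cdot)$ depend on $h$ only through $(t,s_t)$. All nodes at one depth use the same uniforms. The table below a node is therefore determined by $s_t$ and $y-c(h)$, and the latter is an integer in $[-B\tau,B\tau]$. ∎

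### A.5. Proof of Theorem 2

Use Algorithm 1 with $Z=\|M\|_1$. Under any policy, the increments in (3) are orthogonal and have expected squared Euclidean norm at most 1. Hence $\mathbf E^\pi Z^2\le S\,\mathbf E^\pi\|M\|_2^2\le Sn$.

By Lemma 2 and Markov's inequality,
$$\mathbf E[Z^{\max}\mid\tau]\le\int_0^\infty\min\{1,Sn/x^2\}\,dx=2\sqrt{Sn}.$$
The coordinates of $M$ sum to zero, so $\langle e,M\rangle\le\frac12\operatorname{sp}(e)\|M\|_1$. Apply (6). ∎

### A.6. Proof of Theorem 3

Under any policy, the next position read has not been read before, and it is determined by earlier readings and private randomness. Its entry therefore has the correct conditional law. So the stacks form a simulator, and each of the $m$ successive runs has the correct law.

Given $m$ strings, set $\lambda_k(s,a)=1$ if stack $(s,a)$ is read exactly $k$ times, and let $z$ count the final pairs. This point is feasible in (4), and its objective is the average of the returns (1). Running an optimal policy $m$ times gives $\mathbf E\hat Q^{\rm LP}\ge Q^*(s_0,a_0)$.

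For the upper bound, define the centered random walks
$$B_k(s,a)=\sum_{j\le k}\bigl(e(Y_j(s,a))-Pe(s,a)\bigr).$$
Take any feasible point. Summing the flow constraints gives $\sum z=m$. Summing them with weights $e(s')$ gives
$$\sum_{s,a}(x+z)\,e=m\,e(s_0)+\sum_{s,a,k}\lambda_kB_k+\sum_{s,a}x\,Pe .$$
Now use $\delta_v=-\Delta+e-\gamma Pe$ and $(x+z)(s_0,a_0)\ge m$. The objective is at most
$$Q^*(s_0,a_0)+\frac1m\sum_{s,a,k}\lambda_kB_k+\frac1m\Bigl[(1-\gamma)\sum_{s,a}(x+z)Pe-\sum_{s,a}z\,Pe\Bigr].$$
The bracket is at most $(1-\gamma)(n+m)\max e-m\min e$, which has mean $m\operatorname{sp}(e)$.

Kingman's (1962) inequality states that a random walk $B_k$ with i.i.d. centered steps of variance $\sigma^2$ satisfies $\mathbf E\sup_{k\ge0}(B_k-\alpha k)\le\sigma^2/(2\alpha)$ for every $\alpha>0$. Here $\sigma^2\le\operatorname{sp}(e)^2/4$. If each $\lambda_\cdot(s,a)$ is a probability vector and $\sum_{s,a,k}k\lambda_k=n$, then
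$$\sum_{s,a,k}\lambda_kB_k\le\alpha n+\sum_{s,a}\sup_{k\ge0}\bigl(B_k(s,a)-\alpha k\bigr).$$
For fixed $n$, optimizing $\alpha$ bounds the expected maximum over all such $\lambda$:
$$\mathbf E\max_\lambda\sum_{s,a,k}\lambda_kB_k\le\operatorname{sp}(e)\sqrt{SAn/2}. \tag{8}$$
Finally, $\mathbf E\sqrt n\le\sqrt{mH}$. ∎

### A.7. Proof of Theorem 4

Cut the $n$ transitions into blocks of length $b$ and at most one shorter block. Use fresh randomness in each block, so that the concatenation is a simulator. We bound the contribution of each block to (6), uniformly over its starting state and first action.

(i) Let $b=\lceil S/\eta^2\rceil$ and $q=\lceil S/\eta\rceil$. Round the entries of $p$ down to multiples of $1/q$. Let $\tilde M$ be the sum (3) over a block of length $\ell\le b$, with the rounded rows subtracted in place of the true ones. Then $\|\tilde M-M\|_1\le\eta\ell$.

Run Algorithm 1 from every starting state, with the true kernel, the payoff $Z=\|\tilde M\|_1$, and common uniforms. The second-moment bound in A.5 gives $1-F_s(\eta\ell+x)\le S\ell/x^2$ for every starting state $s$. So all root budgets are at most $\eta\ell+\sqrt{S\ell/(1-u)}$.

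It follows that $\mathbf E\max\|M\|_1\le2\eta\ell+2\sqrt{S\ell}$. The block thus contributes at most $(\eta\ell+\sqrt{S\ell})\operatorname{sp}(e)$. For a full block, this is at most $2\eta b\operatorname{sp}(e)$. The total is at most $(2\eta n+\sqrt{Sn})\operatorname{sp}(e)$, and (6) gives the gap bound.

A node is determined by the state, the running value of $\tilde M$, and the budget. Each coordinate of $\tilde M$ takes at most $2qb+1$ values, and so does the budget. Hence the width is at most $S(2qb+1)^{S+1}$.

(ii) Let $k=\lceil\eta^{-2}\rceil$ and $b=SAk$, and use fresh stacks in each block. By (8), a full block contributes at most $\operatorname{sp}(e)\sqrt{SAb/2}\le\eta b\operatorname{sp}(e)$. The shorter block contributes at most $\operatorname{sp}(e)\sqrt{SAn/2}$. Again (6) gives the gap bound.

A node is determined by the state and the numbers of entries read from the current stacks. Hence the width is at most $S\binom{b+SA}{SA}\le S\,(3(k+1))^{SA}$. ∎

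### A.8. Proof of Theorem 5

For a finite nonempty $\Lambda\subset\mathbb R^d$, write $\omega(\Lambda)=\mathbf E_\epsilon\max_{z\in\Lambda}\langle\epsilon,z\rangle$, with $\epsilon$ uniform on $\{\pm1\}^d$.

**Lemma A.1.** *If $\Lambda\subset\mathbb Z^d$, then $\log|\Lambda|\le d+2\omega(\Lambda)$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. For $j\ge0$, let $\Lambda_j\subset\mathbb Z^{d-1}$ consist of the prefixes that have more than $j$ extensions in $\Lambda$. Then $|\Lambda|=\sum_j|\Lambda_j|$.

Suppose that $\Lambda_j$ is nonempty. Choose its best point for $(\epsilon_1,\dots,\epsilon_{d-1})$. Extend this point by the largest possible last coordinate if $\epsilon_d=1$, and by the smallest otherwise. These two coordinates differ by at least $j$, so $\omega(\Lambda)\ge\omega(\Lambda_j)+j/2$. By induction,
$$|\Lambda|\le\sum_{j\ge0}2^{\,d-1+2\omega(\Lambda)-j}=2^{\,d+2\omega(\Lambda)}.\qquad∎$$

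In the ring, $Q^*=0$ and $Pv_\epsilon=0$. Define the *displacement* of a path segment as the vector whose $i$-th coordinate is the sum of the signs obtained on arrivals at station $i$. By (1), $R=\langle\epsilon,D\rangle$, where $D$ is the displacement over the $N=(\tau-2)^+$ controlled transitions.

Let $G$ be the gap averaged over uniform $\epsilon$. It suffices to bound $G$ below by a constant multiple of each of the two terms separately. Passing earns zero, so the inner value is nonnegative and any initial segment can be completed without loss. Since $\gamma\ge1/2$,
$$\mathbf P(N\ge H)\ge\gamma^{H+2}\ge1/16 .$$
In Steps 1 and 2, we condition on a value of $\tau$ with $N\ge H$.

**Step 1: Every simulator offers many displacements.** Fix integers $L\ge2$ and $\rho\ge1$, and put $k=4L^2\rho^2$. Divide the controlled transitions into blocks of $b=dk$ transitions. Each full block visits each station $k$ times.

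For block $j$, draw a message $\theta^j$ uniformly from $\{1,\dots,L\}^d$, independently of the table and of the other messages. Consider the policy that flips on the way to station $i$ until the block's total at $i$ equals $\rho\theta^j_i$, and passes there for the rest of the block. Let $D^j$ be its displacement in the block. Let $\bar D^j$ be $D^j/\rho$ rounded to a nearest integer vector by a fixed rule.

Let $\Sigma_k$ be a simple random walk after $k$ steps. By the reflection principle, the walk fails to reach a level $\ell\ge1$ within $k$ steps with probability
$$\mathbf P(-\ell\le\Sigma_k\le\ell-1)\le\ell\max_x\mathbf P(\Sigma_k=x)\le\ell/\sqrt k .$$
By Lemma 1(i), it follows that $\mathbf P(\bar D^j_i\ne\theta^j_i)\le1/2$. Fano's inequality, applied to each coordinate, bounds the mutual information:
$$I(\theta^j;\bar D^j)\ge d\bigl(\tfrac12\log L-1\bigr).$$

Let $\mathcal G_j$ consist of the whole table and the earlier messages, and write $\operatorname{Ent}$ for Shannon entropy. Since $\theta^j$ is independent of $\mathcal G_j$,
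$$\operatorname{Ent}(\bar D^j\mid\mathcal G_j)\ \ge\ I(\theta^j;\bar D^j\mid\mathcal G_j)\ =\ I(\theta^j;\bar D^j,\mathcal G_j)\ \ge\ d\bigl(\tfrac12\log L-1\bigr). \tag{9}$$

**Step 2: Narrow graphs merge them.** Suppose $W<\infty$, and take $\rho=1$ and $L=\lceil256\,W^{2/d}\rceil$. Let $\nu_{j-1}$ and $\nu_j$ be the nodes at which the policy enters and leaves block $j$. Let $\Lambda_j$ be the set of displacements of *all* paths from $\nu_{j-1}$ to $\nu_j$.

The set $\Lambda_j$ contains $D^j$ and is determined by $(\mathcal G_j,\nu_j)$. Given $\mathcal G_j$, the node $\nu_j$ takes at most $W$ values. By (9),
$$\mathbf E\log|\Lambda_j|\ \ge\ \operatorname{Ent}(D^j\mid\mathcal G_j,\nu_j)\ \ge\ \operatorname{Ent}(D^j\mid\mathcal G_j)-\log W\ \ge\ 3d .$$
Lemma A.1 gives $\mathbf E\,\omega(\Lambda_j)\ge d$.

Paths can be joined at common nodes. So for every table, all messages and every $\epsilon$,
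$$\hat Q^U\ge\sum_{j=1}^{\lfloor N/b\rfloor}\max_{z\in\Lambda_j}\langle\epsilon,z\rangle .$$
The sets $\Lambda_j$ do not depend on $\epsilon$. The conditional mean of $\hat Q^U$, averaged over $\epsilon$, is therefore at least $d\lfloor N/b\rfloor$.

**Step 3: The first term.** This step does not use the width. Suppose first that $H\ge2^{18}d$. In Step 1, take $L=256$ and $\rho=\lfloor2^{-9}\sqrt{H/d}\rfloor$, so that $b\le H$.

Let $\Lambda$ be the set of displacements of all paths through the first block, and let $\bar\Lambda$ be its scaled and rounded image. Both sets are determined by the table. Conditionally on any $\tau$ with $N\ge H$, inequality (9) gives $\mathbf E\log|\bar\Lambda|\ge3d$. Hence $\mathbf E\,\omega(\bar\Lambda)\ge d$.

Rounding changes an inner product with $\epsilon$ by at most $d/2$, so $\mathbf E\,\omega(\Lambda)\ge\rho d/2$. Therefore
$$G\ge\rho d/32\ge2^{-15}\sqrt{dH}.$$

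Now suppose that $H<2^{18}d$. In the first $\min\{d,N\}$ controlled transitions, flip exactly when the table offers the sign $\epsilon_i$ of the next station. These stations are distinct, so $\epsilon_i$ is independent of the sign offered. Each such transition earns $1/2$ on average, and
$$G\ge\min\{d,H\}/32\ge2^{-23}H .$$
In both cases, $G\ge2^{-23}\min\{H,\sqrt{dH}\}$.

**Step 4: The second term.** For $W=\infty$ there is nothing to prove. Otherwise the block length in Step 2 satisfies $b=4L^2d\le C_1dW^{4/d}$, with $C_1=4\cdot257^2$. If $b\le H$, then
$$G\ge\frac d{16}\lfloor H/b\rfloor\ge\frac{dH}{32\,b}\ge\frac{HW^{-4/d}}{32\,C_1}.$$
If $b>H$, then
$$HW^{-4/d}\le\min\{H,C_1d\}\le\sqrt{C_1}\,\min\{H,\sqrt{dH}\},$$
and Step 3 applies. ∎

### A.9. Proof of Corollary 1

For the lower bound, take the ring with $d=\lfloor S/3\rfloor\ge S/5$. Pad it with unreachable self-looping states on which $r=v=0$, and with copies of *pass*. The proof of Theorem 5 is unchanged.

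For the upper bound with $W<\infty$, put $\eta=W^{-1/(C_0SA)}$. If $\eta\le1/2$ and $S\le H$, use Theorem 4(ii). Otherwise the claimed bound is at least a constant multiple of $H$. Any transition function then suffices, by Lemma 1(iii) and $W\ge S$. For $W=\infty$, use Theorem 2 and Lemma 1(iii). ∎
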